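# Optimal covariance steering of a time-invariant linear system has a closed form if and only if the noise and control channels match

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Georgiou and Pavon gave a closed-form solution to the problem of steering a linear stochastic system between Gaussian distributions at minimum quadratic cost, when the noise enters through the control channel. They left the case of distinct channels open. Existence and uniqueness have since been established, but no formula has been found. We prove that there is none, in the following sense. Consider a controllable time-invariant system of dimension $n$, with input matrix $B$, whose Riccati equation has a solution on the horizon. If the noise covariance is a multiple of $BB'$, the optimal gain is an algebraic function of the end-point covariances. Otherwise, neither the optimal cost nor any nonconstant entry of the gain can be built from these covariances by finitely many algebraic operations, differentiations, indefinite integrations, solutions of linear differential systems in these variables, and substitutions into arbitrary analytic functions of $2n-2$ variables. For analytic time-varying systems with $B(0)\neq0$, the dichotomy holds with the last operation omitted. In both settings, iterating the zero-noise formula gives a sequence that converges geometrically to the solution.

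## I. Introduction

Schrödinger's problem of the most likely passage of diffusing particles between two observed distributions [1] is equivalent to a problem of minimum-energy steering. For linear dynamics and Gaussian marginals, Chen, Georgiou and Pavon solved it with one matrix square root, first for an input cost [2] and then with an added state cost [4]. The formula serves, for instance, as the inner step of an algorithm for nonlinear systems [5]. Its derivation requires matched channels: the noise covariance must be a constant multiple of $BB'$.

Disturbances need not act where the actuators do. Distinct channels were introduced in [3], where the problem was treated by semidefinite programming, and the extension of the solution in [4] to this case is posed as open in its conclusion. Liu and Tsiotras proved existence and uniqueness, without a state cost in [6] and with a nonnegative one in [7]. They compute the control numerically and remark that it may have no closed form. Recent work on non-Gaussian marginals with distinct channels is also numerical [8]. To our knowledge, it was not known whether any system with distinct channels admits a formula, perhaps involving special functions.

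We answer this question for controllable analytic systems with $B(0)\ne0$ whose Riccati equation has a solution on the horizon. Only the matched systems are solvable by algebraic functions, quadratures and linear differential equations. If the mismatch is already present at the initial time, as it must be for time-invariant systems, even arbitrary analytic functions of $2n-2$ variables do not suffice. This rules out every special function of one variable and every analytic matrix function.

The proof rests on a logarithmic singularity of the dual functional, whose coefficient is constant exactly when the channels match. Otherwise, shifting the logarithm defines a derivation that fixes the data and moves the solution. By studying the branch points of the shifted solutions, we show that this derivation can be made to fix every ingredient of a given formula.

The differential-algebraic approach to explicit solvability goes back to Liouville; see Rosenlicht [9]. The use of monodromy is developed by Khovanskii [10]. Movable singularities and towers of permitted operations are familiar from Painlevé theory [11]. Superpositions of functions of few variables are the subject of Hilbert's thirteenth problem. Ostrowski [12] excluded them for a function that satisfies no algebraic differential equation, whereas our solutions can satisfy such equations (Section IV). A result in a similar spirit for Witsenhausen's problem appears in [13].

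Section II contains the main theorem and its proof. Section III obtains the solution as a limit of zero-noise solutions, and Section IV gives examples.

## II. Main results

The problem is

$$
\begin{aligned}
&\inf_u\ \mathbb E\int_0^1\big(\|u\|^2+x'Q(t)x\big)\,dt,\\
&dx=A(t)x\,dt+B(t)u\,dt+B_1(t)\,dw,\\
&x(0)\sim\mathcal N(0,\Sigma_0),\qquad x(1)\sim\mathcal N(0,\Sigma_1),
\end{aligned}\tag{1}
$$

over adapted controls of finite energy, with $x\in\mathbb R^n$ and $\Sigma_0,\Sigma_1>0$. A prime denotes transposition. Put $N=B_1B_1'$. The channels are *matched* if $N(t)\equiv\epsilon B(t)B(t)'$ for a constant $\epsilon\ge0$. We assume throughout:

**(H1)** $A,B,B_1$ and $Q=Q'$ are real analytic near $[0,1]$, $B(0)\ne0$, and the reachability Gramian of $(A,B)$ is nonsingular on every subinterval.

**(H2)** The Riccati equation
$$-\dot\Pi=A'\Pi+\Pi A-\Pi BB'\Pi+Q\tag{2}$$
has a symmetric solution $P$ on $[0,1]$.

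Assumption (H2) is automatic when $Q\ge0$. It is a real restriction for indefinite $Q$: it fails for $A=0$, $B=1$, $Q=-\pi^2$.

Fix the system. The *data* $\sigma$ are the $n(n+1)$ independent entries of $(\Sigma_0,\Sigma_1)$, and $\partial_j=\partial/\partial\sigma_j$. A differential field is a field closed under the $\partial_j$.

**Definition.** An analytic function of the data is *$k$-explicit* if, near some positive definite pair, it belongs to the last member of a finite chain of differential fields of meromorphic functions
$$\mathbb Q(\sigma)=\mathcal K_0\subset\mathcal K_1\subset\dots\subset\mathcal K_M,$$
where each $\mathcal K_{i+1}$ is generated over $\mathcal K_i$, as a differential field, by one of the following:

- **(a)** a function algebraic over $\mathcal K_i$;
- **(b)** the entries of an invertible matrix $\Phi$ such that $\partial_j\Phi=A_j\Phi$ for all $j$, where the $A_j$ have entries in $\mathcal K_i$;
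- **(c)** a function $H(\theta_1,\dots,\theta_k)$, where $\theta_1,\dots,\theta_k\in\mathcal K_i$ and $H$ is any locally defined holomorphic function.

For $k=0$, step (c) adjoins a constant. Thus transition matrices, Gramians and all other quantities determined by the system alone are always available. Step (b) includes exponentials, logarithms and indefinite integrals. For $k\ge1$, steps (a) and (c) give all analytic matrix functions. Limits, and definite integrals in which the data are parameters, are not among the operations. Some such exclusion is needed, since any simple root of an analytic equation can be written as a contour integral. The definition is invariant under invertible linear changes of the data.

**Theorem 1.** *Under (H1) and (H2), problem (1) has a unique optimal control $u=-B'\Pi x$, and $\Pi(t)$ is analytic in the data. Fix $t$, and let $\varphi$ be an entry of $\Pi(t)$ or of $B(t)'\Pi(t)$ that is not a constant function of the data.*

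1. *If the channels are matched, $\varphi$ is algebraic.*
2. *If they are not matched, $\varphi$ is not $0$-explicit.*
3. *If $N(0)$ is not a scalar multiple of $B(0)B(0)'$, then $\varphi$ is not $(2n-2)$-explicit.*

Existence and uniqueness for $Q\geq0$ are due to [7], and part 1 to [4]. We recover both along the way. Parts 2 and 3 are the new results. Their proof takes five lemmas and uses three standard facts.

**(F1)** (Seidenberg; see [14, Theorem 1].) Let $\mathcal C_0$ be a countable differential field of meromorphic functions on a domain. Every finitely generated differential field extension of $\mathcal C_0$ embeds, over $\mathcal C_0$, into the meromorphic functions on some subdomain.

**(F2)** If a family of derivations of a field preserves a subfield $\mathcal E$, then $\mathcal E$ and the field of common constants are linearly disjoint over their intersection [15]. This follows by differentiating a shortest linear relation with one coefficient equal to $1$.

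**(F3)** Let a function be holomorphic near the product of a compact semianalytic parameter set and a closed disc. Its number of distinct zeros in the disc is bounded, uniformly over the parameters for which it does not vanish identically. This is a case of Gabrielov's finiteness theorem [16].

We first reduce (1) to one matrix equation. Let $\Psi(t)$ be the transition matrix of $A-BB'P$ from time $t$ to time $1$, and set
$$W(t)=\int_t^1\Psi BB'\Psi'\,ds,\qquad Y=\Sigma_1,\qquad S=W(0)^{-1}\Psi(0)\Sigma_0\Psi(0)'W(0)^{-1}.$$
From now on the data are $\sigma=(Y,S)$. For $t<1$ put
$$D=W^{-1}-W(0)^{-1},\qquad E=W^{-1}\Psi N\Psi'W^{-1}.$$
Feedback preserves controllability, so $D(t)>0$ for $0<t<1$. Moreover,
$$D(0)=0,\qquad \dot D=W^{-1}\Psi BB'\Psi'W^{-1}.\tag{3}$$
For $Z>0$ write $X=Z^{-1}$ and $\Lambda=Z-W(0)^{-1}$. The matrix $I+W\Lambda$ is invertible on $[0,1]$, since it equals $W(Z+D)$ for $t<1$. Define
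$$
F(Z)=-\int_0^1\operatorname{tr}\big[\Psi N\Psi'\Lambda(I+W\Lambda)^{-1}\big]dt
=\int_0^1\operatorname{tr}E\big[(Z+D)^{-1}-W\big]dt,\tag{4}
$$
$$
G(Z)=-\nabla F(Z)=\int_0^1(Z+D)^{-1}E\,(Z+D)^{-1}dt,
$$
$$
f(Z)=\operatorname{tr}(YZ)+\operatorname{tr}(SX)+F(Z).
$$

**Lemma 2.** *The function $f$ has positive definite Hessian and compact sublevel sets in $\{Z>0\}$. Its minimizer is the unique positive definite solution of*
$$Y=XSX+G(Z),\tag{5}$$
*and is analytic in the data. The unique optimal control is $u=-B'\Pi x$, where*
$$\Pi=P+\Psi'\Lambda(I+W\Lambda)^{-1}\Psi.\tag{6}$$
*The optimal cost is an affine function of the data minus $\min f$.*

*Proof.* Matrix inversion is convex, so $F$ is convex, and $\operatorname{tr}(SX)$ has positive definite Hessian. For $Z_a=W(0)^{-1}+aI$, dominated convergence gives
$$G(Z_a)=\int_0^1(I+aW)^{-1}\Psi N\Psi'(I+aW)^{-1}dt\to0\qquad(a\to\infty).$$
Choose $a$ with $G(Z_a)\le Y/2$. Bounding $F$ below by its tangent at $Z_a$ gives
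$$f\ge\tfrac12\operatorname{tr}(YZ)+\operatorname{tr}(SX)-\text{const}.$$
Hence the sublevel sets are compact. Equation (5) says that $\nabla f=0$, and analyticity follows from the implicit function theorem.

Differentiation shows that (6) solves (2), and that the closed-loop transition matrix from $t$ to $1$ is $(I+W\Lambda)^{-1}\Psi$. The terminal covariance is therefore the right side of (5), so the feedback is admissible. By Itô's formula, every admissible control has cost
$$\mathbb E\int_0^1\|u+B'\Pi x\|^2dt+\operatorname{tr}\Pi(0)\Sigma_0-\operatorname{tr}\Pi(1)\Sigma_1+\int_0^1\operatorname{tr}N\Pi\,dt.$$
This proves optimality and uniqueness. Substituting (6) gives the last assertion. ∎

If the channels are matched, then $E=\epsilon\dot D$ and $G=\epsilon X$. Equation (5) becomes $ZYZ=S+\epsilon Z$, so
$$Z=Y^{-1/2}\Big[\tfrac\epsilon2I+\big(\tfrac{\epsilon^2}4I+Y^{1/2}SY^{1/2}\big)^{1/2}\Big]Y^{-1/2}.\tag{7}$$
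This is the solution of [4] in the present coordinates. In Lemmas 3–6 we assume that the channels are not matched.

Near $Z_*=\operatorname{diag}(0,I_{n-1})$ we use coordinates $(z,q,K)$ defined by
$$
Z=\begin{bmatrix}z+q'Kq&q'K\\Kq&K\end{bmatrix},\qquad
X=\frac{pp'}z+\begin{bmatrix}0&0\\0&K^{-1}\end{bmatrix},\qquad
p=\begin{bmatrix}1\\-q\end{bmatrix}.\tag{8}
$$
If $n=1$, then $q$ and $K$ are absent. We may apply a constant congruence to $Z,D,E,S$ and the dual congruence to $Y,W$, since this preserves $f$.

**Lemma 3.** *After such a congruence, there are holomorphic functions $h,r$ on a polydisc $\Delta$ about $(z,q,K)=(0,0,I)$ such that*
$$F=h-r\log z$$
*at real points with $z>0$, and the following holds.*

- **(A)** *If $N(0)$ is not a multiple of $B(0)B(0)'$, then $r=r_0+q_1+O(|z|+|q|^2)$ with a constant $r_0\ne0$.*
- **(B)** *Otherwise $r=r_0+z^mr_1$, where $r_0$ is constant, $m\ge1$, and $r_1$ is holomorphic with $r_1(Z_*)\ne0$. If $m=1$, then $r_0\ne0$.*

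*Proof.* Put $\rho(t,v)=v'E(t)v/v'\dot D(t)v$. Take as first basis vector any real $v$ with $v'\dot D(0)v>0$. Such vectors exist because $B(0)\ne0$.

For $t_0>0$, the part of (4) over $[t_0,1]$ is holomorphic near $Z_*$, because $I+W\Lambda$ remains invertible there. For small complex $t$, let $z_t,p_t$ be the quantities (8) associated with $Z+D(t)$. Then $\partial z_t/\partial t=p_t'\dot D(t)p_t$, which is nonzero at $(0,Z_*)$. Hence $z_t$ is the product of $t+\tau(Z)$ and a nonvanishing holomorphic function, with $\tau$ holomorphic. Setting $t=0$ shows that $\tau/z$ is holomorphic and nonvanishing. Up to a holomorphic term, the integrand of (4) is
$$\frac{r(Z)}{t+\tau(Z)},\qquad r(Z)=\rho(-\tau,p_{-\tau}).$$
Integrating over a short interval $[0,t_0]$ gives $F=h-r\log z$.

In case (A), the function $\rho(0,\cdot)$ is nonconstant by (3), and is homogeneous of degree zero. Choose $v$ where its value and its gradient are nonzero. Complete the basis so that $\rho(0,p)=r_0+q_1+O(|q|^2)$. Since $r=\rho(0,p)$ on $z=0$, the claim follows.

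In case (B), we have $E-r_0\dot D=t^mE_1(t)$ with $m\ge1$ and $E_1(0)\ne0$. Choosing $v$ with $v'E_1(0)v\ne0$ gives the stated form. If $r_0=0$, then $B_1(0)=0$, so $N=O(t^2)$ and $m\ge2$. ∎

We now replace the logarithm by an independent variable $\ell$. Let $V$ be the connected complex manifold of triples $(Z,S,\ell)$, where $Z\in\Delta$, $z\ne0$, $S$ is complex symmetric and $\ell\in\mathbb C$. Define the function $Y$ on $V$ by
$$d_Z\big[\operatorname{tr}(YZ)+\operatorname{tr}(SX)+h-\ell r\big]=r\,\frac{dz}z,\tag{9}$$
where $d_Z$ holds $Y,S,\ell$ fixed. For $\ell=\log z$ this is (5). Put
$$c=\ell-\log z.$$
The function $c$ is multivalued, but $dc$ is not. Equation (9) says that $Z$ is a critical point of $f-cr$. If $J$ denotes the Hessian of that function in $Z$, differentiation gives
$$J\,dZ+dY-X\,dS\,X=\nabla r\,dc.\tag{10}$$
Thus $(\sigma,c)$ are local coordinates on the dense open set where $J$ is invertible.

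Let $\mathcal M$ be the fraction field of $\mathcal O(\Delta)[S,\ell]$, the ring of polynomials in $S,\ell$ with coefficients holomorphic on $\Delta$. By Cramer's rule, the coordinate vector fields
$$\partial_j=\frac\partial{\partial\sigma_j}\Big|_c,\qquad\delta=\frac\partial{\partial c}\Big|_\sigma$$
are commuting derivations of $\mathcal M$.

Substitution of $\ell=\log z$ is injective on $\mathcal O(\Delta)[S,\ell]$. Indeed, by continuation around $z=0$, a polynomial that vanishes at $\ell=\log z$ vanishes on $\log z+2\pi i\mathbb Z$. The substitution therefore identifies $\mathcal M$ with a differential field of meromorphic functions of the data, near a positive definite pair whose solution lies in $\Delta$. Under this identification, $Z$ is the solution of (5). The field has the additional derivation $\delta$, which annihilates the data.

For the rest of the proof, set $k=2n-2$ in case (A) and $k=0$ in case (B). A *fiber* is a level set of $\sigma$. The next lemma finds fibers on which $c$, after rescaling, is close to a rational function.

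**Lemma 4.** *There exist a rational function $\lambda_0(\zeta)$ with a pole at $0$, simple critical points $a_0,\dots,a_k$ of $\lambda_0$, integers $\mu,\nu\ge1$, and Laurent polynomials $\sigma_\eta,\ell_\eta$ in $\eta$, with the following property. Let $\Omega$ be a bounded domain that contains the $a_j$ and whose closure avoids the poles. Write*
$$\sigma=\sigma_\eta+\eta^6\hat\sigma,\qquad z=\eta^\mu\zeta,\qquad\ell=\ell_\eta+\eta^{-\nu}\lambda.$$
*For small $\eta>0$ there is an open set $V_\eta\subset V$ with global coordinates $(\hat\sigma,\zeta)\in\{|\hat\sigma|<1\}\times\Omega$ such that:*

1. *The functions $q,K,\lambda$ are holomorphic in $(\eta,\hat\sigma,\zeta)$ near $\{0\}\times\{|\hat\sigma|\le1\}\times\overline\Omega$, and $\lambda=\lambda_0$ at $\eta=0$.*
2. *On each fiber, $c$ has a simple critical point near each $a_j$. At these $k+1$ points, the differentials $dc$ are linearly independent combinations of the $d\sigma_i$.*

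*Proof.* **Case (A).** Indices of $q$ and $K$ run from $1$ to $n-1$. In this part of the proof, $i$ and $j$ run from $2$ to $n-1$. With a constant $s\ne0$ to be chosen, put
$$\Theta=\operatorname{diag}\big(\eta^{-2},-2\eta^{-1},\dots,-(n-1)\eta^{-1}\big),\qquad\beta=(0,1,\dots,1)',$$
$$Y_\eta=\begin{bmatrix}\eta^{-6}&\eta^{-3}\beta'\\\eta^{-3}\beta&\Theta\end{bmatrix},\qquad S_\eta=\begin{bmatrix}\eta^5s&0\\0&\Theta\end{bmatrix}.$$
Substitute
$$z=\eta^5\zeta,\qquad q=\eta^3\xi,\qquad\ell=2\eta^{-4}+\eta^{-3}\lambda.$$
Below, $O(\eta)$ denotes $\eta$ times a holomorphic expression. Lemma 3 gives
$$\ell(r-r_0)=2\eta^{-1}\xi_1+\lambda\xi_1+O(\eta).$$
The contribution of $\hat\sigma$ to the bracket in (9) is also $O(\eta)$. By (8), equation (9) therefore says that the differential in $(\zeta,\xi,K)$ of
$$
\begin{aligned}
&\frac{(\xi_1-\zeta)^2}{\eta\zeta}+\operatorname{tr}\Theta(K+K^{-1})+\xi'K\xi+2\beta'K\xi\\
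&\qquad+\frac{s-\sum_j j\xi_j^2}\zeta-\lambda\xi_1-r_0\log\zeta+h(0,0,K)
\end{aligned}
$$
equals a term $O(\eta)$. After differentiating, substitute
$$\xi_1=\zeta+\eta y,\quad K_{11}=1+\eta^2\kappa_{11},\quad K_{1j}=\eta^2\kappa_{1j},\quad(K-I)_{ij}=\eta\kappa_{ij}.$$
Then $\Theta(K-I)$ is holomorphic at $\eta=0$, and so are all the equations. At $\eta=0$, those for $\xi_j$, $\zeta$ and $\xi_1$ read
$$\Big(1-\frac j\zeta\Big)\xi_j=-1,\qquad\frac{2y}\zeta=\frac{\sum_jj\xi_j^2-s}{\zeta^2}-\frac{r_0}\zeta,\qquad\lambda=2\zeta+\frac{2y}\zeta.$$
In the equation for $K$, the matrix $\Theta-K^{-1}\Theta K^{-1}$ has limiting entries $2\kappa_{11}$, $\kappa_{1j}$ and $-(i+j)\kappa_{ij}$. The other limiting terms do not involve $\kappa$.

The limiting system is thus triangular in $(\xi_j,y,\lambda,\kappa)$, with invertible Jacobian for $\zeta\notin\{0,2,\dots,n-1\}$. It gives $\xi_j=-\zeta/(\zeta-j)$ and
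$$\lambda_0=2\zeta-\frac{r_0}\zeta-\frac s{\zeta^2}+\sum_j\frac j{(\zeta-j)^2}.\tag{11}$$
The implicit function theorem on $\overline\Omega$ yields property 1. The resulting map $(\hat\sigma,\zeta)\mapsto(Z,S,\ell)$ has a holomorphic left inverse, and the dimensions agree. It is therefore an open embedding.

On a fiber, $c$ is an affine function of
$$g=\lambda-\eta^\nu\log\zeta,\tag{12}$$
which tends to $\lambda_0$. So simple critical points of $\lambda_0$ persist. Let a subscript $\zeta$ denote differentiation along the fiber. Where $c_\zeta=0$, equation (10) gives $JZ_\zeta=0$. Pairing (10) with $Z_\zeta$ and using the symmetry of $J$, we obtain
$$r_\zeta\,dc=\operatorname{tr}(Z_\zeta\,dY)+\operatorname{tr}(X_\zeta\,dS).\tag{13}$$
The right side is nonzero, because $z_\zeta\ne0$. It remains to find $2n-1$ critical points at which the vectors $(Z_\zeta,X_\zeta)$ are independent.

The following affine functions of $(Z,X)$ have limits as $\eta\to0$:
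$$\eta^{-5}Z_{11}\to\zeta,\qquad\eta^5X_{11}\to\frac1\zeta,\qquad\eta^2X_{1,j+1}\to\frac1{\zeta-j},$$
$$\eta^{-1}\big[(Z+X)_{j+1,j+1}-2\big]\to\frac\zeta{(\zeta-j)^2},$$
$$\operatorname{tr}(Y_\eta Z+S_\eta X)-2\eta^{-4}Z_{21}-2\operatorname{tr}\Theta\to\zeta^2+\frac s\zeta-\sum_j\frac\zeta{\zeta-j}.$$
For the last two we used $K+K^{-1}-2I=(K-I)^2K^{-1}$ and $(K\xi)_1=\xi_1+O(\eta^2)$. The errors are holomorphic, so the $\zeta$-derivatives converge too, uniformly in $\hat\sigma$. The limiting derivatives span the $(2n-1)$-dimensional space
$$\mathcal R=\operatorname{span}\{1,\ \zeta,\ \zeta^{-2},\ (\zeta-j)^{-2},\ (\zeta-j)^{-3}\}.$$

The function $\zeta^3\,d\lambda_0/d\zeta$ is $2s$ plus a nonconstant rational function independent of $s$. We can therefore choose $s\ne0$ so that all zeros of $d\lambda_0/d\zeta$ are simple. Suppose $\gamma\in\mathcal R$ vanishes at all of them. Since $d\lambda_0/d\zeta$ has triple poles at $0$ and at each $j$, the quotient $\gamma/(d\lambda_0/d\zeta)$ is entire and vanishes at $0$. It is $O(\zeta)$ at infinity. Hence $\gamma=C\zeta\,d\lambda_0/d\zeta$ for a constant $C$. The right side has residue $Cr_0$ at $0$ and the left side has none, so $\gamma=0$.

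Evaluations at the critical points thus span the dual of $\mathcal R$. We choose $a_0,\dots,a_k$ to give a basis. Property 2 follows for small $\eta$.

**Case (B).** Take $Y_\eta=\eta^{-1}I$ and $S_\eta=\operatorname{diag}(\eta s,\eta^{-1}I)$, with
$$z=\eta\zeta,\qquad q=\eta^2\xi,\qquad K=I+\eta\kappa,\qquad\ell=\eta^{-m}\lambda.$$
The components of (9) along $\zeta,q,K$ are holomorphic at $\eta=0$, where they read
$$1-\frac{r_0}\zeta-\frac s{\zeta^2}=mr_1\lambda\zeta^{m-1},\qquad\frac{2\xi}\zeta=\lambda\zeta^m\nabla_qr_1-\nabla_qh,\qquad2\kappa=\lambda\zeta^m\nabla_Kr_1-\nabla_Kh.$$
Here $r_1$ and the gradients are evaluated at $Z_*$. This system is triangular with invertible Jacobian, which gives $V_\eta$ and property 1 as before. The critical points of $\lambda_0$ solve
$$(1-m)\zeta^2+mr_0\zeta+(m+1)s=0.$$
Since $m\ge2$ or $r_0\ne0$, there is a simple nonzero root for generic $s$. Equation (13) gives property 2. ∎

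The logarithm in (12) is small, but it has the following consequence.

**Lemma 5.** *Given finitely many $e_i\in\mathcal O(\Delta)[S,\ell]$, one can choose $\Omega$ and $\eta$ in Lemma 4 so that the following holds on every fiber of $V_\eta$. Let $\theta$ be a quotient of two complex linear combinations of the $e_i$. If $\theta$ is a meromorphic function of $c$ near one of the $k+1$ critical points, then $\theta$ is constant.*

*Proof.* Let $a$ be one of the $a_j$. Let $\iota_0$ be the nontrivial local involution at $a$ satisfying $\lambda_0\circ\iota_0=\lambda_0$. It is an algebraic function. The ratio $\iota_0(\zeta)/\zeta$ equals $1$ at $a$ but is not identically $1$. It is therefore nonconstant, and has a zero on the compact Riemann surface of $\iota_0$.

Follow a path on that surface from near $a$, around this zero, and back. We obtain two loops $\gamma_1,\gamma_2$ in $\mathbb C$, based near $a$, such that
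$$\lambda_0(\gamma_1)=\lambda_0(\gamma_2),\qquad\gamma_2(0)=\iota_0(\gamma_1(0)),$$
and whose winding numbers $n_1,n_2$ about $0$ are different. We may take both loops to avoid the poles and critical points of $\lambda_0$. Choose $\Omega$ to contain such loops for every $a_j$.

For small $\eta$, the function $g$ in (12) has a local involution $\iota$ close to $\iota_0$. By hypothesis $\theta\circ\iota=\theta$. Continue the equation $g(\iota(\zeta))=g(\zeta)$ along $\gamma_1$. The continued logarithms stay bounded, and $\lambda_0$ has no critical point on $\gamma_2$. By the implicit function theorem, $\iota$ therefore continues with values close to $\gamma_2$, uniformly in $\hat\sigma$.

After one circuit we obtain a germ $\tilde\iota$. In terms of the original branch of $g$,
$$g\circ\tilde\iota=g\circ\iota+\omega,\qquad\omega=2\pi i(n_2-n_1)\eta^\nu,\qquad\theta\circ\tilde\iota=\theta=\theta\circ\iota.$$
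Near $\gamma_2(0)$, the function $g$ has an inverse defined on a disc whose radius is independent of $\eta$ and $\hat\sigma$. On that disc, $\theta\circ g^{-1}$ has period $\omega$.

If $\theta$ is nonconstant, it therefore takes some finite value at least $C\eta^{-\nu}$ times in a fixed closed disc in $\Omega$, with $C>0$ independent of $\theta$ and of the fiber. Some linear combination of the $e_i$ then has that many zeros without vanishing identically on the fiber.

By Lemma 4, multiplication by a fixed power of $\eta$ makes all the $e_i$ holomorphic in $(\eta,\hat\sigma,\zeta)$ up to $\eta=0$. Normalize the coefficients of the combination to the unit sphere. By (F3), its number of zeros is bounded independently of $\eta$, $\hat\sigma$ and the coefficients. This is a contradiction for small $\eta$. ∎

By (6), the entry $\varphi$ is a nonconstant rational function of $Z$. Let $\mathcal E\subset\mathcal M$ be the smallest field containing $\sigma$ and $\varphi$ that is closed under $\delta$ and the $\partial_j$. It is countable. An element annihilated by $\delta$ is called a *$\delta$-constant*.

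**Lemma 6.** *Let $\mathcal L\supset\mathcal E$ be a field to which the $\partial_j$ and $\delta$ extend as commuting derivations, and which is generated over $\mathcal E$ by $\delta$-constants. Let $\theta\in\mathcal L$. If the gradient $(\partial_j\theta)_j$ lies in the $\mathcal L$-span of at most $k$ vectors whose entries are $\delta$-constants, then $\delta\theta=0$.*

*Proof.* Call the vectors $\alpha_l$. We may assume that they are independent. Write
$$\theta=\frac{\sum_i b_ie_i}{\sum_i\tilde b_ie_i},$$
with $e_i\in\mathcal E$ and $\delta$-constants $b_i,\tilde b_i$. Choose $V_\eta$ by Lemma 5, applied to the $e_i$ multiplied by a common denominator.

Regard the elements of $\mathcal E$ as meromorphic functions on $V_\eta$, where $\delta=c_\zeta^{-1}\,\partial/\partial\zeta$. The fibers are connected, so the field $\mathcal C_0$ of $\delta$-constants of $\mathcal E$ consists of functions of $\sigma$ alone. Let $\mathcal C\subset\mathcal L$ be the differential field generated over $\mathcal C_0$ by the $b_i,\tilde b_i$ and the entries of the $\alpha_l$. Its elements are $\delta$-constants. By (F1), it embeds over $\mathcal C_0$ into the meromorphic functions on a small ball $U$ in the base of $V_\eta$.

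By (F2), the fields $\mathcal E$ and $\mathcal C$ are linearly disjoint over $\mathcal C_0$, both in $\mathcal L$ and as fields of functions on $U\times\Omega$. Their compositum therefore embeds into the meromorphic functions on $U\times\Omega$, compatibly with all the derivations. We may thus regard $\theta$ as such a function.

Suppose $\delta\theta\ne0$. Choose a generic $\sigma^0\in U$. Then all the coefficients are holomorphic at $\sigma^0$, the $\alpha_l(\sigma^0)$ are independent, and $\theta$ restricts to a nonconstant quotient on the fiber over $\sigma^0$.

By Lemma 4, there is a critical point of this fiber at which $dc$ is outside the span of the $\alpha_l(\sigma^0)$. Choose a holomorphic vector field near $\sigma^0$ that is annihilated by all the $\alpha_l$, and whose value at $\sigma^0$ is not annihilated by this $dc$. Consider the surface formed by the fibers over its integral curve through $\sigma^0$.

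We have $d\theta=\sum_j(\partial_j\theta)\,d\sigma_j+(\delta\theta)\,dc$, and the sum vanishes on the surface. Hence $d\theta\wedge dc=0$ there. Also, the restriction of $dc$ to the surface is nonzero at the chosen point. Near that point, $\theta$ is therefore a meromorphic function of $c$. Restricting to the fiber over $\sigma^0$ contradicts Lemma 5. ∎

*Proof of Theorem 1.* Lemma 2 and (7) give the first assertion and part 1. Assume now that the channels are not matched.

We first show that
$$\delta\varphi\ne0.\tag{14}$$
By (10), $\delta\varphi=\operatorname{tr}(\nabla\varphi\;J^{-1}\nabla r)$. By Lemma 3, $r$ is nonconstant. Fix $\ell$ and a real $Z>0$ in $\Delta$ at which both
$$R_1=Z^{1/2}\nabla r\,Z^{1/2},\qquad R_2=Z^{1/2}\nabla\varphi\,Z^{1/2}$$
are nonzero. Take $S=aZ^{1/2}S_1Z^{1/2}$ with $S_1>0$, and let $a\to\infty$. The Hessian of $\operatorname{tr}(SX)$ dominates $J$, so
$$a\,\delta\varphi\to\operatorname{tr}(R_2T),\qquad\text{where }S_1T+TS_1=R_1.$$
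Now take $S_1=I-(1-b)vv'$ with a unit vector $v$. As $b\downarrow0$, we have $2bT\to(v'R_1v)vv'$. If $\delta\varphi$ vanished identically, then $(v'R_1v)(v'R_2v)$ would vanish for all $v$, which is impossible. This proves (14).

Suppose that $\varphi$ is $k$-explicit. The positive definite pairs form a connected set, so the differential field generated by $\sigma$ and $\varphi$ is the same near each of them. By (F1), we may move the chain $\mathcal K_i$ to a domain on which $\mathcal E$ is realized by the substitution $\ell=\log z$. This preserves the form of steps (a) and (b). In step (c), it preserves the fact that the gradient of the new element lies in the span of the gradients of $\theta_1,\dots,\theta_k$, which is all we shall use.

We show by induction that $\delta$ extends to a derivation of $\mathcal L_i=\mathcal E\mathcal K_i$ that vanishes on $\mathcal K_i$. Any such extension commutes with the $\partial_j$, because the commutators vanish on both $\mathcal E$ and $\mathcal K_i$. The case $i=0$ is immediate.

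*Step (a).* The derivation extends uniquely to an algebraic extension. Differentiating the minimal polynomial over $\mathcal K_i$ shows that it annihilates the new element.

*Step (b).* Adjoin to $\mathcal L_i$ a matrix $\hat\Phi$ of indeterminates, and set
$$\partial_j\hat\Phi=A_j\hat\Phi,\qquad\delta\hat\Phi=0.$$
These derivations commute, because $\delta A_j=0$ and the system has the invertible solution $\Phi$. Lemma 6 therefore applies to $\hat{\mathcal L}=\mathcal L_i(\hat\Phi)$.

Let $\mathcal I_d$ be the space of polynomials $\chi(T)$ over $\mathcal L_i$, in the entries of a matrix $T$, that have degree at most $d$ and vanish at $\Phi$. Let derivations act on coefficients. If $\chi\in\mathcal I_d$, differentiating $\chi(\Phi)=0$ shows that
$$(\partial_j\chi)(T)+d_T\chi\,[A_jT]\in\mathcal I_d.$$
Hence the $\hat{\mathcal L}$-span of the polynomials $\chi(\hat\Phi T)$, for $\chi\in\mathcal I_d$, is stable under every $\partial_j$.

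Take the reduced echelon basis of this span. The derivative of a basis element has zero pivot coefficients and lies in the span, so it is zero. By Lemma 6, the coefficients of the basis are then $\delta$-constants. The span is therefore stable under $\delta$.

Since $\delta\hat\Phi=0$, the space $\hat{\mathcal L}\,\mathcal I_d$ is stable under $\delta$ as well. So is its intersection with $\mathcal L_i[T]$, which is $\mathcal I_d$. As this holds for all $d$, the rule $\delta(\chi(\Phi))=(\delta\chi)(\Phi)$ is well defined. It extends $\delta$ to $\mathcal L_{i+1}$ with $\delta\Phi=0$.

*Step (c).* Consider all derivations $\sum_jb_j\partial_j$, with $b_j\in\mathcal K_i$, that annihilate $\theta_1,\dots,\theta_k$. They preserve $\mathcal L_i$. Let $\mathcal F$ be their field of common constants among the meromorphic functions on the domain. It consists of the functions whose gradients lie in the span of the gradients of the $\theta_l$.

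Those gradients have entries in $\mathcal K_i$. By Lemma 6, $\delta$ therefore vanishes on $\mathcal L_i\cap\mathcal F$. By (F2), the fields $\mathcal L_i$ and $\mathcal F$ are linearly disjoint over this intersection. Hence $\delta\otimes1$ defines a derivation of $\mathcal L_i\mathcal F$ that vanishes on $\mathcal K_i\mathcal F$.

Each element of $\mathcal F$ is locally a function of a maximal functionally independent subfamily of the $\theta_l$. By the chain rule, $\mathcal K_i\mathcal F$ is a differential field. It contains the new element, and hence $\mathcal K_{i+1}$. This completes the induction.

Since $\varphi\in\mathcal K_M$, we obtain $\delta\varphi=0$, contrary to (14). Case (A) gives part 3, and the two cases together give part 2. ∎

For constant coefficients, the theorem takes the following form.

**Corollary 7.** *Let $A,B,B_1,Q$ be constant, let $(A,B)$ be controllable, and assume (H2). The following are equivalent:*

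1. *$B_1B_1'$ is a scalar multiple of $BB'$.*
2. *$\Pi(0)$ is an algebraic function of $(\Sigma_0,\Sigma_1)$.*
3. *Some nonconstant entry of the optimal gain, at some time, is $(2n-2)$-explicit.*
4. *The optimal cost is $(2n-2)$-explicit.*

*Proof.* By (6), both $\Pi(0)$ and $B'\Pi(1)$ have nonconstant entries, so Theorem 1 gives the equivalence of the first three statements. In the matched case $F=-\epsilon\log\det Z+\text{const}$, so the cost is $0$-explicit by Lemma 2. Conversely, the gradient of $\min f$ with respect to $Y$ is $Z$. An explicit cost therefore makes $Z$, and hence the gain, explicit. ∎

## III. Iteration of the zero-noise solution

Theorem 1 concerns finite formulas. If limits and evaluations of the integral $G$ are allowed, formula (7) with $\epsilon=0$ is enough for any noise channel. That formula is the mass transport solution of [4].

**Theorem 8.** *Under (H1) and (H2), let $Z_0>0$ be arbitrary and define*
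$$S_j=S+Z_jG(Z_j)Z_j,\qquad Z_{j+1}=Y^{-1/2}\big(Y^{1/2}S_jY^{1/2}\big)^{1/2}Y^{-1/2}.$$
*Then $Z_j$ converges geometrically to the solution of (5), at a rate that may depend on the system, the data and $Z_0$.*

The argument is a majorization of the kind used for variance components [17]. A different recursion, for matched channels and a terminal penalty, is given in [18].

*Proof.* For $D>0$, the function
$$(X^{-1}+D)^{-1}=D^{-1}-D^{-1}(X+D^{-1})^{-1}D^{-1}$$
is matrix concave in $X$. So $F$ is concave as a function of $X$, with gradient $ZG(Z)Z$. For a suitable constant, the function
$$f_j(Z)=\operatorname{tr}(YZ)+\operatorname{tr}(S_jZ^{-1})+\text{const}$$
therefore majorizes $f$ and agrees with it to first order at $Z_j$. Its minimizer is $Z_{j+1}$. Hence the iterates stay in the compact convex set $\{f\le f(Z_0)\}$.

The Hessians of the $f_j$ are uniformly bounded near this set. Comparing $Z_{j+1}$ with a short gradient step from $Z_j$ gives
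$$f(Z_{j+1})\le f(Z_j)-a\|\nabla f(Z_j)\|^2$$
for a fixed $a>0$. Since $f$ is strongly convex on the set, $\|\nabla f\|^2\ge b(f-\min f)$ there for some $b>0$. Thus $f(Z_j)-\min f$ decays geometrically. By strong convexity, so does the distance to the minimizer. ∎

## IV. Examples

Take the inertial particles of [4], with an additional disturbance in the position:
$$dx=v\,dt+\sqrt{\epsilon_1}\,dw_1,\qquad dv=u\,dt+\sqrt{\epsilon_2}\,dw_2.$$
Let $Q\ge0$ be constant. For $\epsilon_1=0$, the solution is (7). For every $\epsilon_1>0$, the optimal gain and cost are not $2$-explicit. No finite stock of analytic special functions of one or two variables will express them.

When $Q=0$ we may take $P=0$. With $\tau=1-t$,
$$\det(I+W\Lambda)=\chi(\tau):=1+\Lambda_{22}\tau+\Lambda_{12}\tau^2+\tfrac13\Lambda_{11}\tau^3+\tfrac1{12}(\det\Lambda)\tau^4,$$
$$F=-\epsilon_2\log\chi(1)-\epsilon_1\int_0^1\frac{\Lambda_{11}+\tau\det\Lambda}{\chi(\tau)}\,d\tau.$$
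Here $F$ is elementary, so the solution of (5) is differentially algebraic. The obstruction lies in solving (5), and is present even though the integral can be evaluated.

It is not enough for the noise and the control to act in the same directions. Part 3 of Theorem 1 applies to $A=Q=0$, $B=I_2$, $N=\operatorname{diag}(1,2)$. Part 2 applies to the scalar system $dx=u\,dt+(1+t)\,dw$ with $Q=0$.

## V. Conclusion

Among systems satisfying (H1) and (H2), those with matched channels are exactly the ones whose optimal gain can be expressed by algebraic functions, quadratures and linear differential equations in the data. For time-invariant systems, adding arbitrary analytic functions of $2n-2$ variables does not enlarge this class. In this sense the solution in [4] cannot be extended to distinct channels, and numerical methods such as those of [3], [6] or Section III are needed.

The theorem concerns formulas valid on an open set of covariances. It does not exclude formulas for special data, such as those for which the problem splits into matched subproblems. We have not determined the least $k$ for which the gain is $k$-explicit. In the setting of part 3 of Theorem 1, it lies between $2n-1$ and the trivial bound $n(n+1)$.
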